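# The Round Complexity of Centroid Approximation in Byzantine-Tolerant Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambus, Melnyk, Milentijević and Schmid studied how well a server can approximate the centroid of the non-faulty vectors among $n$ vectors in $\mathbb R^d$, up to $t$ of which are Byzantine. Their guarantees concern a single round. We ask which of them can be kept until training settles, that is, until the aggregated gradient is small. The losses are strongly convex with condition number $\kappa$, and all our bounds concern executions in which no client misbehaves.

Our main result is that the approximation threshold moves from $1$ to $2$. Ratio $2$ needs $O(\kappa)$ rounds at constant accuracy. Every fixed ratio below $2$ needs $\kappa^{\Theta(\min\{n,d\})}$ rounds, when $t/n$ is a small constant and $\kappa$ is at least polynomial in $\min\{n,d\}$. For box validity, we find the exact condition number at which the number of rounds jumps from logarithmic to exponential. For convex validity at optimal resilience, the number of rounds is exponential for every $\kappa>1$. The lower bounds are unconditional and hold for every deterministic server.

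## 1 Introduction

In federated learning, a server repeatedly sends a model to its clients and aggregates the gradients they return. If up to $t$ of the $n$ clients may be Byzantine, each average of $n-t$ gradients could be the correct one. Cambus and Melnyk [2] therefore measure the error of an aggregate relative to the radius of the smallest ball around these averages.

For a trusted server, Cambus, Melnyk, Milentijević and Schmid [1, Section 3] give ratio $1$ under weak validity, $2$ under strong validity, $2\sqrt{\min\{n,d\}}$ under box validity and $2d$ under convex validity. In their experiments, the algorithm with ratio $1$ needs far more rounds than the others, even without failures. They leave the practical trade-off between approximation and validity to future work. We show how far their guarantees can be extended from one round to a whole training run.

### 1.1 From one round to a trained model

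Suppose that the server computes an $\alpha$-approximation in every round, and that the aggregate vanishes at a model $x$. Then the gradient of the non-faulty clients' average loss at $x$ is at most $\alpha$ times the radius of the ball, whoever these clients are. A per-round ratio thus becomes a guarantee on the trained model.

The server has much freedom in looking for such a model. It can choose any permitted aggregate, use its history, and select the next model in any way. Our lower bounds allow all of this. They show that models with a small permitted aggregate are hard to find.

### 1.2 Contributions

Our main contribution is a lower bound for every ratio $\alpha<2$ (Theorem 3.3). It needs no validity condition and holds at constant accuracy. For constant $t/n$ it is tight up to the constant in the exponent (Corollary 3.6). Some restriction on $t/n$ is necessary, because plain averaging has ratio $2(1-t/n)$.

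Our second contribution is the exact threshold for box validity,
$$\kappa^*=\frac{1+\sqrt{1-2t/n}}{1-\sqrt{1-2t/n}}.$$
Below $\kappa^*$, the trimmed mean converges linearly. Above $\kappa^*$, every box-valid algorithm needs a number of rounds exponential in $d/n$. For $n=10$ and $t=3$, the threshold is about $4.44$. For convex validity with $(d+1)t<n\le(d+2)t$, the threshold is $1$. Above both thresholds, we also give instances on which federated gradient descent (FedSGD) never converges.

Our bound on $t/n$ is doubly exponentially small in $(2-\alpha)^{-2}$, and we have not optimized it. We leave open convex validity for larger $n$, and we prove no bound for strong validity.

### 1.3 Related Work

Centroid approximation is due to [2], and the safe area to Mendes et al. [3]. The trimmed mean is analyzed in [4, 5]. Later work by the authors of [1] studies validity conditions based on enclosing balls [6].

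Liu, Gupta and Vaidya [7] and Kuwaranancharoen and Sundaram [8] give sufficient conditions for robust gradient methods to reach a neighborhood of the optimum. Lower bounds under heterogeneity, such as [9, 10], concern the size of the remaining error. Our bounds concern the time to settle, and apply to all algorithms with a given per-round guarantee. We know of no earlier bound of this kind for the guarantees of [1].

Charles and Rush [11] showed that local steps can make federated dynamics non-conservative, with cycles for non-convex losses. Models at which a valid aggregate vanishes are analogous to equilibria of issue-by-issue and supermajority voting [12, 13].

Our source of hardness is the fixed-point lower bound of Hirsch, Papadimitriou and Vavasis [14]. Embedding such maps in coupled objectives is familiar from lower bounds for games [15]. The nested client sets in our main construction are inspired by halving adversaries in online learning [16].

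## 2 Model and Definitions

Let $1\le t<n/3$. Client $i$ holds a $C^2$ loss $F_i:\mathbb R^d\to\mathbb R$. An instance is *$\kappa$-conditioned* if there is $\mu>0$ with $\mu I\preceq\nabla^2F_i\preceq\kappa\mu I$ for all $i$. Multiplying all losses by a positive constant does not affect our definitions, so we may normalize to
$$\|\nabla^2F_i-I\|\le q:=\frac{\kappa-1}{\kappa+1}.$$
Norms are Euclidean or operator norms unless marked otherwise.

In each round, the server sends a model $x$ and receives all gradients $\nabla F_i(x)$. The first model is $0$. Later models are arbitrary deterministic functions of the history.

### 2.1 Centroid approximation and validity conditions

For $|H|=n-t$, let $F_H$ be the average loss of the clients in $H$. The *candidate centroids* at $x$ form the set $S(x)=\{\nabla F_H(x):|H|=n-t\}$. The radius of their minimum covering ball is $\mathrm{Rad}(x)$.

Even when all clients behave correctly, the server cannot exclude that any given $t$ of them are Byzantine. The guarantees of [1] therefore confine the aggregate as follows.

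**Definition 2.1 (Admissible vectors).** A vector $g$ is admissible at $x$

- for **ratio $\alpha$**, if $\|g-s\|\le\alpha\,\mathrm{Rad}(x)$ for all $s\in S(x)$;
- for **box validity**, if each coordinate of $g$ lies between the $(t+1)$-st smallest and the $(t+1)$-st largest value reported for it;
- for **convex validity**, if $g$ lies in the convex hull of every $n-t$ of the gradients.

**Definition 2.2 (Round complexity).** Let $G=\max_H\|\nabla F_H(0)\|$ and $0<\delta\le1/2$. A model is *$\delta$-settled* if some vector of norm at most $\delta G$ is admissible at it. The round complexity of a guarantee is the least number of rounds in which a server sends a $\delta$-settled model on every fault-free $\kappa$-conditioned instance.

### 2.2 Approximate fixed points

We use the following result of [14].

**Theorem 2.3 (Hirsch, Papadimitriou and Vavasis).** There is an absolute $c_0>0$ with the following property. Let $D\ge3$ and $0<\varepsilon\le c_0$. Suppose that a deterministic algorithm uses function evaluations to find $z$ with $\|f(z)-z\|_\infty\le\varepsilon$, for every self-map $f$ of $[0,1]^D$ that is $2$-Lipschitz in $\ell_\infty$. Then it needs at least $(c_0/\varepsilon)^{D-2}$ evaluations in the worst case.

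We need a smooth version. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\mathcal F(D,\beta)$ consist of the smooth maps $f:\mathbb R^D\to\mathbb R^D$ with $\|f\|\le1/2$ and $\|f'\|,\|f''\|\le\beta^{-3}$ everywhere. Call $z$ *$\beta$-fixed* if $\|f(z)-z\|\le\beta$. A *query* at $z$ returns $f(z)$ and $f'(z)$.

**Lemma 2.4.** There is an absolute $c_1>0$ such that, for $D\ge3$ and $\beta\le c_1/D$, finding a $\beta$-fixed point of $f\in\mathcal F(D,\beta)$ takes at least $\beta^{-D/6}$ queries.

*Proof.* Rescale a map from Theorem 2.3 to a self-map $f_0$ of the centered cube of side $1/\sqrt D$. Let $P$ be the coordinate-wise projection onto this cube. Put $\varphi(s)=\chi(s+1)-\chi(s)$ and
$$f(z)=\sum_{v\in\mathbb Z^D}f_0(P(\beta v))\prod_{j=1}^D\varphi(z_j/\beta-v_j).$$
The weights sum to $1$ and vanish unless $\|z-\beta v\|_\infty<\beta$. Hence $\|f\|\le1/2$ and $\|f-f_0\circ P\|_\infty\le2\beta$, and a query costs at most $2^D$ evaluations of $f_0$. Also $\|f'\|=O(\sqrt D/\beta)$ and $\|f''\|=O(D/\beta^2)$, so $f\in\mathcal F(D,\beta)$ for small $c_1$.

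If $z$ is $\beta$-fixed, then $\|f_0(Pz)-Pz\|_\infty\le3\beta$. For small $c_1$, the number of queries is therefore at least
$$2^{-D}\Big(\frac{c_0}{3\beta\sqrt D}\Big)^{D-2}\ge\Big(\frac{c_0}{24\beta\sqrt D}\Big)^{D-2}\ge\beta^{-(D-2)/2}\ge\beta^{-D/6}.\qquad\square$$

## 3 Round complexity in Byzantine federated learning

We first treat approximation ratios and then validity conditions. Table 1 summarizes the bounds. The exact parameter ranges are in the statements.

| guarantee | regime | rounds | reference |
|---|---|---|---|
| ratio $2$ | all $\kappa$ | $O(\kappa\log(1/\delta))$ | Lemma 3.1 |
| ratio $\alpha<2$ | small constants $t/n$ and $\delta$, large $\kappa$ | $\kappa^{\Theta(\min\{n,d\})}$ | Corollary 3.6 |
| box validity | $\kappa<\kappa^*$ | $O(\log(d/\delta))$ | Lemma 3.7 |
| box validity | $\kappa>\kappa^*$ | $(1/\delta)^{\Omega(d/n)}$ | Theorem 3.11 |
| convex validity | $\kappa>1$, $n\le(d+2)t$ | $(1/\delta)^{\Omega(d)}$ | Theorem 3.11 |

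*Table 1: Rounds needed to reach a $\delta$-settled model.*

### 3.1 Upper and lower bounds for centroid approximation

**Lemma 3.1 (Upper bound for ratio 2).** For $\alpha\ge2(1-t/n)$, the round complexity is $O(\kappa\log(1/\delta))$.

*Proof.* Let $g$ be the average of all gradients, and let $s=\nabla F_H(x)$. Average the candidate centroids obtained by deleting $t$ members of $H$ from $[n]$. The result is $s'=(ng-ts)/(n-t)$, so
$$\|s-g\|=(1-t/n)\|s-s'\|\le2(1-t/n)\mathrm{Rad}(x).$$
Thus $g$ is admissible. Its norm is initially at most $G$, and each step $x\leftarrow x-g$ multiplies it by at most $q$. $\square$

**Lemma 3.2 (Upper bound for ratio 1).** For every $\alpha\ge1$, the round complexity is $(\kappa/\delta)^{O(\min\{n,d\})}$.

*Proof.* Let $m(x)\in\mathrm{Conv}\,S(x)$ be the center of the minimum covering ball. Every $g$ satisfies the standard inequality
$$\max_{s\in S(x)}\|g-s\|^2\ge\mathrm{Rad}(x)^2+\|g-m(x)\|^2.$$
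If $\|x'-x\|\le r$, each candidate centroid moves by at most $2r$. Taking $g=m(x')$ gives
$$\|m(x')-m(x)\|^2\le8r(\mathrm{Rad}(x)+2r).$$
So $m$ is continuous. Since $\|x-m(x)\|\le q\|x\|+G$ and $1-q\ge1/\kappa$, Brouwer's theorem gives $x^*$ with $m(x^*)=0$ and $\|x^*\|\le\kappa G$. As $\mathrm{Rad}(x^*)\le3\kappa G$, every model within $r=\delta^2G/(32\kappa)$ of $x^*$ is $\delta$-settled. Trying an $r$-net of the ball of radius $\kappa G$ takes $(\kappa/\delta)^{O(d)}$ rounds.

For the other bound, let $\Delta$ be the convex hull of the weight vectors $\mathbf 1_H/(n-t)$. The point $x^*$ minimizes $\sum_iw_i^*F_i$ for some $w^*\in\Delta$. Let $\varepsilon=\delta^2/(384\kappa^3)$. By the volume bound, $\Delta$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$ in the norm with unit ball $\Delta-\Delta$.

For a net point $w$ nearest to $w^*$, the gradient of $\sum_iw_iF_i$ at $x^*$ has norm at most $2\varepsilon\,\mathrm{Rad}(x^*)$. Its minimizer is thus within $r/2$ of $x^*$. It suffices to run $O(\kappa\log(\kappa/\delta))$ rounds of gradient descent for each net point. $\square$

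**Theorem 3.3 (Lower bound for ratios below 2).** For every $\alpha\in[1,2)$ there are $c,C>0$ with the following property. Suppose that $D$ is an integer and
$$\frac tn\le c,\qquad 3\le D\le c\min\Big\{d,\frac{t}{\ln(n/t)}\Big\},\qquad\kappa\ge\Big(\frac{Dn}{t}\Big)^C,\qquad\delta\le\frac{2-\alpha}{30}.$$
Then the round complexity of ratio $\alpha$ is at least $\kappa^{cD}$.

The construction splits the coordinates into $L$ blocks. In each block, the instance answers the server's model with a unit vector that has almost no positive correlation with it. The server can prevent this only by finding an approximate fixed point. The answers select nested sets of clients, whose gradients place the origin almost on the boundary of a ball covering all candidate centroids, with one candidate almost opposite.

We first construct the client vectors. Write $p=t/n$. A bar with subscript $T$ denotes an average over the clients in $T$.

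**Lemma 3.4.** For every integer $L\ge2$ there is $c>0$ with the following property. If $p\le c$ and $1\le D\le ct/\ln(1/p)$, then there are $\theta\ge1$ and vectors $\gamma_i=(\gamma_{i1},\dots,\gamma_{iL})\in(\mathbb R^D)^L$, $i\in[n]$, such that, with $\theta_k=2^{L-k}\theta$:

1. $\|\gamma_i\|^2\le LD/p$ for all $i$.
2. For all unit vectors $u_1,\dots,u_L$, at least $t$ clients satisfy $\langle\gamma_{ik},u_k\rangle\ge\theta_k+1$ for all $k$.
3. If $1\le|T|\le t$, then $\|\bar\gamma_T\|^2\le\sum_k\theta_k^2+\dfrac{t\theta^2}{L|T|}$.

*Proof.* Let $b=\sqrt{2\ln(1/p)}$, and choose $\theta$ so that $(\sum_k\theta_k^2)^{1/2}=b-3\sqrt L$. For fixed $L$, the number $\theta$ grows linearly in $b$. So for small $c$ we have $\theta\ge1$ and
$$(6\sqrt L+8)b+16\le\theta^2/L.\tag{1}$$
Draw independent standard Gaussian vectors $\gamma_i$, and replace those that violate item 1 by $0$.

*Item 2.* A standard normal variable exceeds $\theta_k+1$ with probability at least
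$$e^{-(\theta_k+2)^2/2}/\sqrt{2\pi}\ge2e^{-(\theta_k+3)^2/2}.$$
Since $\sum_k(\theta_k+3)^2\le b^2$, the $L$ inequalities for fixed $u_1,\dots,u_L$ hold with probability at least $4p$. By Markov's inequality, they hold together with item 1 with probability at least $3p$.

These events are intersections of a fixed ball with products of $L$ halfspaces. By Sauer's lemma, their growth function satisfies $\Pi(2n)\le(2en/(D+1))^{L(D+1)}$. For small $c$, this is at most $e^{t/8}$.

We use the relative Vapnik–Chervonenkis inequality [17]. With probability at least $1-4\Pi(2n)e^{-\varepsilon^2n/4}$, every event $A$ of the class has empirical frequency at least $\Pr[A]-\varepsilon\sqrt{\Pr[A]}$. Taking $\varepsilon=\sqrt p$ gives item 2, except with probability $4e^{-t/8}$. This is less than $1/2$, because $t\ge1/c$.

*Item 3.* Let $|T|=s\le t$. Before the replacement, Gaussian concentration gives $\|\sum_T\gamma_i\|\le\sqrt s(\sqrt{LD}+r)$, except with probability $e^{-r^2/2}$. Take
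$$r^2=s(2\ln(n/s)+6)\le sb^2+6t.$$
A union bound over all $T$ has total failure probability at most $\sum_{s\ge1}e^{-2s}<1/4$. Since $LD\le t$, we obtain
$$\Big\|\sum_{i\in T}\gamma_i\Big\|\le sb+4\sqrt{st}.$$
The right side increases with $s$, so the bound survives the replacement by zeros. Hence $\|\bar\gamma_T\|^2\le b^2+(8b+16)t/s$. Item 3 follows from $b^2\le\sum_k\theta_k^2+6\sqrt L\,b$ and (1). $\square$

Given $u=(u_1,\dots,u_L)$, define
$$a_{ik}=\prod_{j<k}\chi(\langle\gamma_{ij},u_j\rangle-\theta_j),\qquad v_i=\Big(\frac{a_{i1}\gamma_{i1}}{\theta_1},\dots,\frac{a_{iL}\gamma_{iL}}{\theta_L}\Big).\tag{2}$$
A client is thus active in block $k$ only if it is aligned with all earlier answers.

**Lemma 3.5.** Let $u_1,\dots,u_L$ be unit vectors. Every set $T$ of $t$ clients satisfies $\|\bar v_T-u/2\|\le\sqrt L/2+2$. Some set $T$ of $t$ clients satisfies $\langle\bar v_T,u\rangle\ge L$.

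*Proof.* For the second claim, take $t$ clients from item 2 of Lemma 3.4. They have $a_{ik}=1$ for all $k$.

For the first claim, note that $1=a_{i1}\ge\dots\ge a_{iL}\ge0$. For $\sigma\in(0,1)$, let $k_i$ be the last index with $a_{ik_i}>\sigma$, and put
$$v_i^\sigma=(\gamma_{i1}/\theta_1,\dots,\gamma_{ik_i}/\theta_{k_i},0,\dots,0).$$
Then $v_i=\int_0^1v_i^\sigma\,d\sigma$. By convexity, it suffices to prove the claim for the vectors $v_i^\sigma$ with $\sigma$ fixed.

Let $T_k=\{i\in T:k_i=k\}$, $\pi_k=|T_k|/t$ and $U_k=(u_1,\dots,u_{k-1},0,\dots,0)$. Fix a nonempty $T_k$ and write $\bar\gamma=\bar\gamma_{T_k}$. For $j<k$ we have $\langle\bar\gamma_j,u_j\rangle\ge\theta_j$, and therefore $\|\bar\gamma_j-\theta_ju_j\|^2\le\|\bar\gamma_j\|^2-\theta_j^2$. Using $\theta_j\ge\theta_k$ and item 3,
$$\|\bar v^\sigma_{T_k}-U_k\|^2\le\frac{\|\bar\gamma\|^2-\sum_{j<k}\theta_j^2}{\theta_k^2}\le\frac43+\frac1{L\pi_k}.$$
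Jensen's inequality now gives $\|\bar v_T^\sigma-\sum_k\pi_kU_k\|^2\le7/3<4$. Every $U_k$ is at distance exactly $\sqrt L/2$ from $u/2$, and the claim follows. $\square$

It remains to realize these vectors by gradients of convex losses. We make each block much stiffer than the previous one. An early block can then control the gradients in later blocks while receiving almost no feedback from them.

*Proof of Theorem 3.3.* Set
$$L=\lceil(14/(2-\alpha))^2\rceil,\qquad\beta=\kappa^{-1/(34L)},\qquad\Lambda=\beta^{-34}.$$
Constants in $O(\cdot)$ depend only on $L$. Choose $c\le1/L$ small enough for Lemma 3.4. By choosing $C$ large, we make $\beta D/p$ smaller than any required constant. In particular, Lemma 2.4 applies, and $\|\gamma_i\|$, $\sqrt D$ and $1/p$ are at most $1/\beta$.

We may assume $d=LD$. On any remaining coordinates, all clients get the loss $\frac\Lambda2\|\cdot\|^2$. This changes neither $G$ nor $\mathrm{Rad}$, and it can only lengthen the candidate centroids.

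*The losses.* Fix $f\in\mathcal F(D,\beta)$. For a model $x=(x_1,\dots,x_L)$, put
$$\xi_k=\Lambda^kx_k,\qquad z_k=\sqrt L\,\xi_k,\qquad u_k=\nu(f(z_k)-z_k),$$
where $\nu(w)=\chi(2\|w\|/\beta-1)\,w/\|w\|$ and $\nu(0)=0$. Define $a_{ik}$ and $v_i$ by (2). With the sine taken coordinate-wise, let
$$h_{ik}=\frac{\langle\gamma_{ik},\sin(\beta^3\xi_k)\rangle}{\beta^3\theta_k},\qquad\psi_i=\sum_k\Lambda^{-k}a_{ik}h_{ik},\qquad Q=\frac12\sum_k\Lambda^k\|x_k\|^2.$$
The losses are
$$F_i=Q+\frac{n-t}{t}\psi_i-\frac1t\sum_{l=1}^n\psi_l.$$
If $T$ is the complement of $H$, then $F_H=Q-\bar\psi_T$. One round can be answered by $L$ queries, at $z_1,\dots,z_L$.

*The condition number.* The first two derivatives of $\nu$ are $O(\beta^{-1})$ and $O(\beta^{-2})$. By the chain rule, the first two derivatives of $a_{ik}$ with respect to $\xi$ are $O(\beta^{-10})$. Also,
$$|h_{ik}|\le\beta^{-5},\qquad\|\nabla_\xi h_{ik}\|\le\beta^{-1},\qquad\|\nabla_\xi^2h_{ik}\|\le\beta^2.$$
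Thus the first two derivatives of $a_{ik}h_{ik}$ are $O(\beta^{-15})$. Note that $a_{ik}$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $h_{ik}$ only on $\xi_k$.

Use the coordinates $\Lambda^{k/2}x_k$, in which $Q$ has Hessian $I$. Block $(j,j')$ of the Hessian of the $k$-th term of $\psi_i$ is
$$\Lambda^{(j+j')/2-k}\,\partial_{\xi_j}\partial_{\xi_{j'}}(a_{ik}h_{ik}).$$
It vanishes unless $j,j'\le k$. For $j=j'=k$ its norm is at most $\beta^2$. In the other cases its norm is $O(\Lambda^{-1/2}\beta^{-15})=O(\beta^2)$.

In these coordinates, the Hessian of $F_i-Q$ therefore has norm $O(\beta^2/p)\le1/2$. Hence $\frac12\nabla^2Q\preceq\nabla^2F_i\preceq\frac32\nabla^2Q$, and the condition number is at most $3\Lambda^{L-1}\le\kappa$.

*The candidate centroids.* We have
$$\nabla_{x_k}\psi_i=a_{ik}\nabla_{\xi_k}h_{ik}+\sum_{l>k}\Lambda^{k-l}\,\nabla_{\xi_k}(a_{il}h_{il}).$$
The sum has norm $O(\beta^2)$, and $\nabla_{\xi_k}h_{ik}$ is within $\beta^2\|\xi_k\|$ of $\gamma_{ik}/\theta_k$. Since $\nabla Q=\xi$,
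$$\|\nabla F_H(x)-(\xi-\bar v_T)\|\le E:=\beta(1+\|\xi\|).\tag{3}$$

*The admissible vectors.* Suppose that no $z_k$ is $\beta$-fixed. Then every $u_k$ is a unit vector, and
$$\langle u_k,z_k\rangle=\langle u_k,f(z_k)\rangle-\|f(z_k)-z_k\|\le1/2.$$
Consequently $\langle\xi,u/\sqrt L\rangle\le1/2$. Let $M=\max_H\|\nabla F_H(x)\|$. Lemma 3.5 and (3) give
$$\mathrm{Rad}(x)\le\frac{\sqrt L}2+2+E,\qquad M\ge\sqrt L-\frac12-E,\qquad M\ge\|\xi\|-\sqrt L-2-E.$$
If $E\le1/2$, the first two bounds give
$$M-\alpha\,\mathrm{Rad}(x)\ge(1-\alpha/2)\sqrt L-6\ge1.$$
If $E>1/2$, the first and third bounds give, for small $\beta$,
$$M-\alpha\,\mathrm{Rad}(x)\ge E(1/\beta-3)-2\sqrt L-7\ge1.$$
In both cases, every admissible vector at $x$ has norm at least $1$.

*The reduction.* The first round queries the point $0$. If it is not $\beta$-fixed, then Lemma 3.5 and (3) give $G<\sqrt L+3\le30/(2-\alpha)$, so $\delta G<1$. In every case, a $\beta$-fixed point has been queried by the time the server sends a $\delta$-settled model. By Lemma 2.4, the number of rounds is at least
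$$\beta^{-D/6}/L=\kappa^{D/(204L)}/L\ge\kappa^{cD}$$
for small $c$ and large $C$. $\square$

**Corollary 3.6.** Fix $\alpha\in[1,2)$, a fraction $t/n\le c$ and an accuracy $\delta\le(2-\alpha)/30$. If $\min\{n,d\}$ is sufficiently large and $\kappa\ge\min\{n,d\}^{2C}$, then the round complexity of ratio $\alpha$ is $\kappa^{\Theta(\min\{n,d\})}$.

*Proof.* Combine Lemma 3.2 with Theorem 3.3 for $D=\lfloor c\min\{d,t/\ln(n/t)\}\rfloor$. $\square$

### 3.2 Upper and lower bounds under validity conditions

The lower bounds in this section hold whatever the approximation ratio is. Put $q_*=\sqrt{1-2t/n}$, so that $\kappa<\kappa^*$ exactly when $q<q_*$.

**Lemma 3.7 (Upper bound for box validity).** If $\kappa<\kappa^*$, the round complexity of box validity is $O(\log(d/\delta)/(1-q/q_*))$.

*Proof.* The trimmed mean $\mathrm{TM}$ averages the middle $n-2t$ values in each coordinate, and is box-valid. Sorting two real sequences does not increase their Euclidean distance. Together with Cauchy–Schwarz, this gives
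$$\|\mathrm{TM}(v)-\mathrm{TM}(v')\|^2\le\frac1{n-2t}\sum_i\|v_i-v_i'\|^2.$$
Hence the update $x\mapsto x-\mathrm{TM}((\nabla F_i(x))_i)=\mathrm{TM}((x-\nabla F_i(x))_i)$ contracts by the factor $q/q_*$. The first aggregate has norm at most $\sqrt d\,G$, because each of its coordinates lies between those of two candidate centroids. $\square$

Above the threshold, validity forces the server to follow a vector field of our choice.

**Definition 3.8 (Simulation).** An instance *simulates* $f\in\mathcal F(D,\beta)$ if there are orthonormal coordinates $x=(z,y)\in\mathbb R^D\times\mathbb R^{d-D}$, independent of $f$, a number $\lambda\in[\beta^4,1]$ and a map $W$ such that:

1. $G\le1/\beta$, and all gradients at $x$ can be computed from one query at $z$.
2. Every admissible $g$ at $x$ satisfies $\|g-(W(z),y)\|\le\|y\|/2$.
3. $\|W(z)\|\ge\lambda\|z-f(z)\|$ everywhere, and $W(z)=\lambda(z-f(z))$ for $\|z\|\le1$.

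**Lemma 3.9 (Simulation under box validity).** Let $\kappa>\kappa^*$. There is $c=c(n,t,\kappa)>0$ such that, for $D\le d/n$ and $\beta\le c/d$, every $f\in\mathcal F(D,\beta)$ is simulated by a $\kappa$-conditioned instance.

*Proof.* We use $D$ blocks of $n$ coordinates, and first describe one block. Let $\sigma_{ik}$ be $1$ if $k-i\bmod n\in\{1,\dots,t\}$, let it be $-1$ if $k-i\bmod n\in\{t+1,\dots,2t\}$, and let it be $0$ otherwise.

Put $e=\mathbf 1/\sqrt n$ and $\tau=\sqrt{2t/n}$. The unit vector $(|\sigma_{ik}|)_k/\sqrt{2t}$ equals $\tau e+q_*e_i$ for a unit vector $e_i\perp e$. Consider a function of $s=\langle x,e\rangle$ and $\ell=\langle x,e_i\rangle$. When $\sigma_{ik}=0$, its $k$-th partial derivative is given by the operator
$$\frac1{\sqrt n}\,\partial_*,\qquad\text{where }\partial_*=\partial_s-\frac\tau{q_*}\partial_\ell.$$

The form $B_0(s,\ell)=\frac12s^2-\frac12(\tau s+q_*\ell)^2$ has Hessian eigenvalues $\pm q_*$ and satisfies $\partial_*B_0=s$. For small $\varepsilon>0$, let
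$$B=\zeta B_0,\qquad\zeta=1-\chi\big(\varepsilon\ln\sqrt{s^2+\ell^2}\big).$$
This function is smooth and compactly supported, and $\nabla^2B=\zeta\nabla^2B_0+O(\varepsilon)$. In particular, $\partial_\ell\partial_*B=O(\varepsilon)$. The function
$$\omega(s)=s-\partial_*B(s,0)=(1-\zeta(s,0))\,s-\tfrac12q_*^2s^2\,\partial_s\zeta(s,0)$$
vanishes on $[-1,1]$ and satisfies $s\,\omega(s)\ge0$.

For the blocks $x_1,\dots,x_D$, put $z_j=\langle x_j,e\rangle$, $y_j=x_j-z_je$ and $\ell_{ij}=\langle y_j,e_i\rangle$. Unused coordinates are part of $y$. With $\lambda=\beta^4$ and $\ell_i=(\ell_{ij})_j$, define
$$F_i=\frac12\|x\|^2+\frac\lambda2\|z\|^2-\sum_jB(z_j,\ell_{ij})+\frac{\lambda q_*}{\tau}\langle f(z),\sin\ell_i\rangle+A\sum_{j,k}\sigma_{ik}\,x_j[k].$$
The fourth term has gradient and Hessian of norm $O(\beta\sqrt D/\tau)=O(\sqrt\beta/\tau)$. Hence
$$\|\nabla^2F_i-I\|\le q_*+O(\varepsilon)+O(\sqrt\beta/\tau)\le q$$
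for small $\varepsilon$ and $c$.

The first two terms are common to all clients. The next two have partial derivatives bounded in terms of $n,t,\kappa$. For a large constant $A$, the clients with $\sigma_{ik}=\pm1$ therefore report the $t$ largest and the $t$ smallest values in coordinate $(j,k)$. Every other client $i$ reports
$$y_j[k]+\frac{W_j(z)+r_{ij}}{\sqrt n},\qquad W_j(z)=\omega(z_j)+\lambda(z_j-f_j(z)),$$
where
$$r_{ij}=\partial_*B(z_j,0)-\partial_*B(z_j,\ell_{ij})+\lambda f_j(z)(1-\cos\ell_{ij})+\frac{\lambda q_*}\tau\langle\partial_jf(z),\sin\ell_i\rangle.$$
We have $|r_{ij}|\le O(\varepsilon)\|y_j\|+2\beta\|y\|/\tau$. For small $\varepsilon$ and $c$, every box-valid vector is thus within $(\sum_j\max_ir_{ij}^2)^{1/2}\le\|y\|/2$ of $(W(z),y)$. This proves item 2.

Item 3 holds because $\omega(z_j)\ne0$ implies $|z_j|>1$, and then both summands of $W_j$ have the sign of $z_j$. Finally, $G=O(A\sqrt d)\le1/\beta$, which gives item 1. $\square$

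**Lemma 3.10 (Simulation under convex validity).** Let $\kappa>1$ and $(d+1)t<n\le(d+2)t$. There is $c=c(\kappa)>0$ such that, for $1\le D\le d/2$ and $\beta\le c/d$, every $f\in\mathcal F(D,\beta)$ is simulated by a $\kappa$-conditioned instance.

*Proof.* View $\mathbb R^D$ as a subspace of $\mathbb R^{d-D}$, with orthogonal projection $P$. Take centered regular simplices of inradius $1$, with vertices $a\in\mathbb R^D$ and $b\in\mathbb R^{d-D}$. There are $d+2$ vertices in total. Assign to each a nonempty group of at most $t$ clients, with losses
$$F_a=\tfrac12\|x\|^2-\langle a,z\rangle,\qquad F_b=\tfrac12\|x\|^2-\langle Pb,z\rangle-\beta^4\langle\tanh y,\,b-f(z)\rangle.$$
The Hessians are $I+O(\sqrt\beta)$, and $G=O(d)\le1/\beta$. The points $x-\nabla F_i(x)$ are
$$(a,0)\qquad\text{and}\qquad\big(Pb-r,\ \beta^4J(b-f(z))\big).$$
Here $J$ is the invertible Jacobian of the coordinate-wise $\tanh$, and $r=\beta^4f'(z)^{\top}P\tanh y$. We have $\|r\|\le\min\{\|y\|/2,1/4\}$.

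These points form two simplices whose affine hulls span $\mathbb R^d$ and meet only in $w=(f(z)-r,0)$. The point $w$ lies in the relative interior of both simplices. So the $d+2$ points have a unique affine dependence up to scale, positive on the first simplex and negative on the second.

Let $g$ be admissible. The convex representations of $x-g$ by these points form a segment, along which the coefficients of the first simplex increase and those of the second decrease. Any one group can be omitted, so each coefficient vanishes somewhere on the segment. All coefficients of the first simplex therefore vanish at one end, and all those of the second at the other.

Hence $x-g$ lies in both simplices and equals $w$. This gives $g=(z-f(z)+r,y)$, a simulation with $\lambda=1$ and $W(z)=z-f(z)$. $\square$

**Theorem 3.11 (Lower bounds for box and convex validity).** Let $\delta\le(c/d)^7$, where $c\le\min\{c_1,1\}$ is as in the respective lemma.

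1. If $\kappa>\kappa^*$ and $d\ge3n$, box validity needs at least $\delta^{-\lfloor d/n\rfloor/42}$ rounds.
2. If $\kappa>1$, $d\ge6$ and $(d+1)t<n\le(d+2)t$, convex validity needs at least $\delta^{-\lfloor d/2\rfloor/42}$ rounds.

*Proof.* Take $\beta=\delta^{1/7}$ and the largest permitted $D$. In a simulation, every admissible $g$ satisfies $\|y\|\le2\|g\|$, and hence $\|W(z)\|\le2\|g\|$. At a $\delta$-settled model,
$$\|z-f(z)\|\le2\beta^{-4}\delta G\le2\beta^2\le\beta.$$
Lemma 2.4 gives the bounds. $\square$

### 3.3 Consequences for FedSGD and peer-to-peer networks

A *run of FedSGD* is a sequence $x_{r+1}=x_r-\eta_rg_r$ from any initial model, where $g_r$ is admissible at $x_r$, $0<\eta_r\le1$ and $\sum_r\eta_r=\infty$. The next statement holds even if the server knows all losses.

**Lemma 3.12.** Assume the conditions of Lemma 3.9 with $d\ge2n$, or those of Lemma 3.10 with $d\ge4$. Then some $\kappa$-conditioned instance has a nonempty open set of initial models from which no run converges.

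*Proof.* Let $D=2$, and let $R$ be the rotation by $45^\circ$. Simulate $f(z)=\frac12\chi(8\|z\|-1)Rz/\|z\|$, which lies in $\mathcal F(2,\beta)$ for small $\beta$. Start with $1/3<\|z_0\|<1/2$ and $\|y_0\|<1/12$.

Definition 3.8 gives $\|y_{r+1}\|\le(1-\eta_r/2)\|y_r\|$. While $\|z_r\|\le1$, it also gives
$$z_{r+1}=z_r+\lambda\eta_r(f(z_r)-z_r)+e_r,\qquad\|e_r\|\le\|y_r\|-\|y_{r+1}\|.$$
The norms of the errors sum to less than $1/12$.

For $\|z\|\ge1/4$, the radial component of $f(z)$ is $1/\sqrt8>1/3$. An error-free step thus does not decrease $\min\{\|z\|,1/3\}$, and it does not increase $\max\{\|z\|,1/2\}$. By induction, $1/4\le\|z_r\|\le7/12$ for all $r$.

The map $f$ has no fixed point in this annulus. If $z_r$ converged, then $f(z_r)-z_r$ would tend to a nonzero vector while $\sum_r\eta_r(f(z_r)-z_r)$ converged. This contradicts $\sum_r\eta_r=\infty$. $\square$

The round bounds also apply to the peer-to-peer setting of [1], where the clients agree on one model in each training round. A server can simulate any deterministic protocol of this kind, so the lower bounds carry over. The upper bounds carry over because, as observed in [1], interactive consistency lets every client run the server's algorithm on the same gradients.

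## References

[1] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Centroid approximation for Byzantine-tolerant federated learning. arXiv:2506.15264, 2025.

[2] M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741, 2023.

[3] H. Mendes, M. Herlihy, N. Vaidya, V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing* 28, 2015.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[5] E. M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, S. Rouault. Collaborative learning in the jungle. NeurIPS, 2021.

[6] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

[7] S. Liu, N. Gupta, N. H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337, 2021.

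[8] K. Kuwaranancharoen, S. Sundaram. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. arXiv:2305.10810, 2023.

[9] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. arXiv:2006.09365, 2020.

[10] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

[11] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

[12] G. H. Kramer. Sophisticated voting over multidimensional choice spaces. *Journal of Mathematical Sociology* 2, 1972.

[13] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica* 47, 1979.

[14] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5:379–416, 1989.

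[15] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM* 63, 2016.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

[17] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics* 47, 1993.
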